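\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\underline{1}}

\title{Bayesian Quickest Change Detection for Hidden Markov Models\\ in Strong Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how deeply noise can bury a change from an $N_b$-state to an $N_a$-state hidden Markov model (HMM). We consider irreducible aperiodic chains with scalar levels, observed in white Gaussian noise of standard deviation $\sigma$, under a geometric prior with parameter $\rho$. Let $d$ be the lowest order at which the joint moments of the two stationary signals differ. We show that as $\sigma\to\infty$ and $\rho\to0$, at any relative rate, both the optimal delay and the delay of Shiryaev's rule are asymptotic to the optimal delay of a Wiener disorder problem whose information rate is an explicit multiple of $\sigma^{-2d}$. The convergence is uniform over false alarm probabilities bounded away from one. We then show that the largest possible $d$ is exactly $\max\{\min(N-1,2N_0),\,N-\lceil N/N_0\rceil\}$, where $N=N_b+N_a$ and $N_0=\min(N_b,N_a)$.
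\end{abstract}

\section{Introduction}
Bayesian quickest change detection (QCD) seeks an alarm that closely follows a randomly timed change in an observed process, while keeping the probability of a false alarm below a level $\alpha$. This paper treats the case where the process is a weak finite-state signal in strong noise.

Shiryaev showed that a threshold on the posterior probability of a change is optimal for independent and identically distributed (i.i.d.) data with a geometric prior. He proved the same for the drift of a Wiener process with an exponential prior, and there found the optimal delay explicitly \cite{Shiryaev}. For an observed Markov chain the optimal threshold depends on the current state \cite{Yakir}. For more general data, Shiryaev's rule is first-order optimal as $\alpha\to0$ under stability conditions on the likelihood ratio \cite{TV,T17}. Fuh and Tartakovsky \cite{FT} developed this theory for hidden Markov models (HMMs) and added a higher-order expansion of the delay. These asymptotic results give no guarantee at a fixed $\alpha$. They are also expressed through a relative entropy rate which, for HMMs, generally has no closed form.

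Ford, James and Molloy \cite{FJM} formulated HMM QCD with different model orders $N_b$ and $N_a$ before and after the change. They joined the two models into an augmented chain of order $N_b+N_a$, and illustrated this with a two-state chain that becomes a three-state chain in Gaussian noise. Their formulation suggests a question that appears not to have been asked. \emph{How does the optimal delay grow with the noise level $\sigma$, and how fast can it grow for given model orders?}

For independent samples from Gaussian mixtures, the relative entropy in strong noise has order $\sigma^{-2d}$, where $d$ is the order of the first differing moment \cite{BNR,APS}. The corresponding sample complexity has been carried over, up to a logarithmic factor, to a Markov-dependent estimation problem \cite{ABBE}. Corrected Brownian approximations for sequential probability ratio tests in HMMs appear in \cite{Fuh03}. We borrow the moment expansion of \cite{BNR,APS}. The difficulty here is to control it at all stopping times, over horizons that may be arbitrarily long compared with $\sigma^{2d}$.

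For irreducible aperiodic chains with scalar levels in white Gaussian noise, and a geometric prior with parameter $\rho$, we contribute the following.
\begin{itemize}
\item An explicit formula for the optimal delay, with relative error $O(\rho+\sigma^{-1}(\log\sigma)^C)$ uniformly over $\alpha$ bounded away from one. Shiryaev's rule, calibrated to false alarm probability $\alpha$, is optimal to the same accuracy (Theorem~\ref{thm:delay}).
\item The exact set of exponents $d$ that occur for each pair of model orders (Theorem~\ref{thm:order}). For signals without memory the largest is the classical value $\min(N-1,2N_0)$. With memory it grows linearly in the larger order whenever the smaller order is at least two.
\end{itemize}

\section{Bayesian HMM QCD in Strong Noise}
We follow the formulation of \cite{FJM}, with Gaussian measurements as in the example there.

\subsection{State and Observation Process}
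Let $S_b$ and $S_a$ be disjoint sets of $N_b$ and $N_a$ states. Given the change time $\nu\ge1$, the chain $X_k$ starts in $S_b$ with law $p(X_0)$. It moves with transition matrix $A_b$ for $k<\nu$, enters $S_a$ through a matrix $A_\nu$ at $k=\nu$, and moves with matrix $A_a$ afterwards. The columns of these matrices sum to one.

Each state $x$ has a level $\mu(x)\in\mathbb{R}$, and different states may share a level. The signal $s_k=\mu(X_k)$ is measured in noise of standard deviation $\sigma$. After division by $\sigma$ the measurements are
\[
y_k=\eps s_k+w_k,\qquad \eps\triangleq1/\sigma,\qquad k\ge1,
\]
where the $w_k$ are i.i.d.\ with the standard normal density $\psi$, independent of $\nu$ and the chain.

We assume throughout that $A_b$ and $A_a$ are irreducible and aperiodic, and that the stationary signals $(s^b_t)_{t\in\mathbb Z}$ and $(s^a_t)_{t\in\mathbb Z}$ they generate have different laws. Both $A_\nu$ and $p(X_0)$ are arbitrary.

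\subsection{Change Time Prior}
The prior is $P(\nu=k)=(1-\rho)^{k-1}\rho$ with $0<\rho\le1/2$, and $P$ and $E$ include the average over $\nu$. Let $\F_k$ be generated by $y_1,\dots,y_k$ and by an independent variable, available at time $0$, that permits randomisation. Put
\[
\Pi_k\triangleq P(\nu\le k\mid\F_k),\qquad
p_k\triangleq P(\nu\le k\mid\F_{k-1})=\Pi_{k-1}+\rho(1-\Pi_{k-1}).
\]
The no change posterior $\hat M_k=1-\Pi_k$ can be computed by the augmented HMM filter of \cite{FJM}.

\subsection{Shiryaev Formulation}
For a stopping time $\tau\ge1$ let $D(\tau)\triangleq E[(\tau-\nu)^+]$. The optimal delay is
\[
D^*(\alpha)\triangleq\inf\{D(\tau):P(\tau<\nu)\le\alpha\},\qquad 0<\alpha<1-\rho .
\]
Shiryaev's rule stops at the first $k\ge1$ with $\hat M_k\le h$. Its false alarm probability is nondecreasing and right-continuous in $h\in(0,1)$, is at most $h$, and tends to $1-\rho$ as $h\to1$. The left limit at $h$ is the false alarm probability of the rule that uses $\hat M_k<h$. Hence some $h$, with a coin toss between these two versions if necessary, gives false alarm probability exactly $\alpha$. We call this the calibrated Shiryaev rule $\tau_\alpha$. Both versions satisfy $P(\tau>k)\le P(\hat M_k\ge h)\le(1-\rho)^k/h$, so
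\begin{equation}\label{eq:finite}
E[\tau]\le1/(\rho h).
\end{equation}

\begin{remark}
Theorem 1 of \cite{FJM} asserts that Shiryaev's rule is exactly optimal for HMMs. We do not use this assertion, because the proof of Lemma 2 there applies at a stopping time a formula derived for deterministic times. That step would give $P(\tau<\nu)=E[(1-\rho)^\tau]$, which fails, for example, when the change is directly observable and $\tau=\nu$.
\end{remark}

\section{Main Results}
We first define the constants in our formula. We then show that the delay of every bounded rule is close to the expectation of one convex function of $\Pi_\tau$, from which the optimal delay follows. Finally we determine the possible exponents.

\subsection{The Order of a Change}
For integer times $t_1,\dots,t_j$, not necessarily distinct, let
\[
\Delta(t_1,\dots,t_j)\triangleq E[s^a_{t_1}\cdots s^a_{t_j}]-E[s^b_{t_1}\cdots s^b_{t_j}].
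\]
The signals are bounded and have different laws, so some such difference is nonzero. The \emph{order} $d$ of the change is the least $j$ for which this happens. Define
\begin{equation}\label{eq:kappa}
\kappa\triangleq\frac1{d!}\sum_{t_2,\dots,t_d\in\mathbb Z}\Delta(0,t_2,\dots,t_d)^2,
\qquad I\triangleq\frac{\kappa}{2\sigma^{2d}},
\end{equation}
where $\kappa=\Delta(0)^2$ if $d=1$.

To see that $\kappa$ is finite, let $d\ge2$ and split the ordered times at their largest gap. Each moment differs from the product of the moments on the two sides by an amount exponentially small in that gap. These products involve lower orders, so they agree for the two signals. Hence, for some $\theta<1$,
\begin{equation}\label{eq:decay}
|\Delta(t_1,\dots,t_d)|\le C\theta^{\max_i t_i-\min_i t_i}.
\end{equation}

From now on $C$ and $\theta<1$ denote constants that depend only on $A_b$, $A_a$ and $\mu$, and $\sigma$ is assumed to exceed such a constant. We fix the window length $n\triangleq\lceil(\log\sigma)^2\rceil$, so that $\theta^n$ is smaller than any fixed power of $\eps$. We write $O(x)$ and $\Ot(x)$ for possibly random quantities bounded in absolute value by $Cx$ and $Cn^Cx$, respectively. In particular, these bounds are uniform in $\rho$ and in time.

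\subsection{An Auxiliary Function}
Let $\phi(x)=x/(1-x)$, $H(z)=\log z-1/z$ and $\Lambda=\rho/I$. For $\phi>0$ and $0\le x<1$ define
\begin{equation}\label{eq:f}
g(\phi)\triangleq\Lambda\int_0^\phi\Big(1+\frac1z\Big)e^{\Lambda(H(z)-H(\phi))}dz,\qquad
f(x)\triangleq\frac1\rho\int_0^xg(\phi(u))\,du,
\end{equation}
and put $W(\alpha)\triangleq f(1-\alpha)$. This is Shiryaev's expression for the optimal delay when a standard Wiener process acquires the drift $\sqrt{2I}$ at an exponential time of rate $\rho$ \cite[Ch.~4]{Shiryaev}. Our proofs use only the following properties, whose constants do not depend on $\Lambda$.

\begin{lemma}\label{lem:f}
Let $\omega(x)\triangleq Ix^2(1-x)^2f''(x)$. For $0<x<1$ and $\phi=\phi(x)$:
\begin{enumerate}[(a)]
\item $f'(x)>0$ and $\rho(1-x)^2f''(x)=g'(\phi)\in(0,1]$;
\item $(1-x)g(\phi)+\omega(x)=x$, and $0<\omega(x)\le\min(x,Ix^2/\rho)$;
\item $\log f$, $\log f''$ and $\log\omega$ are $2$-Lipschitz functions of $\log\phi$;
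\item $f(x)\ge x^2/(8\max(\rho,I))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $zH'(z)=1+1/z$, a change of variable gives
\[
g(\phi)=\int_0^\infty z_u(\phi)e^{-u}du,\qquad z_u(\phi)\triangleq H^{-1}(H(\phi)-u/\Lambda)\in(0,\phi].
\]
Let $a(z)=1/H'(z)=z^2/(1+z)$. Both $a$ and $a'$ are positive and increasing, and $a'(z)/a(z)\le2/z$. Therefore
\[
z_u'=\frac{a(z_u)}{a(\phi)}\in(0,1],\qquad
z_u''=z_u'\,\frac{a'(z_u)-a'(\phi)}{a(\phi)}\in\Big[-\frac{2z_u'}{\phi},0\Big].
\]
Thus $0<g'\le1$ and $-2\le\phi g''/g'\le0$. This proves (a) and shows that $\omega=x^2g'/\Lambda$. Differentiating \eqref{eq:f} gives $g'=\Lambda H'(\phi)(\phi-g)$, and $x^2H'(\phi)=1-x$. This proves (b).

The derivatives of $\log f''$ and $\log\omega$ with respect to $\log\phi$ are $\phi g''/g'+2x$ and $\phi g''/g'+2(1-x)$. Both lie in $[-2,2]$. As $g$ is concave and $g(0+)=0$, the function $\phi^{-1}df/d\phi=g(\phi)/(\rho\phi(1+\phi)^2)$ is nonincreasing. Integration gives $f\ge\frac12\phi\,df/d\phi$, which completes (c).

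Finally, $z_u\ge\phi/2$ for $u\le\Lambda\log2$. Hence $g\ge\frac12\phi(1-2^{-\Lambda})\ge\frac14x\min(1,\Lambda)$, and (d) follows by integration.
\end{proof}

\subsection{The Likelihood Ratio}
Let $\psi q^b_k$ and $\psi q^a_k$ be the densities of $y_k$ given $\F_{k-1}$ and given $\nu>k$ or $\nu\le k$, respectively. With $L_k\triangleq q^a_k/q^b_k$, Bayes' rule reads $\phi(\Pi_k)=\phi(p_k)L_k(y_k)$. Both $q^b_k$ and $q^a_k$ are mixtures of the functions $b_x(y)\triangleq\exp(\eps\mu(x)y-\eps^2\mu(x)^2/2)$, so
\begin{equation}\label{eq:crude}
\log q^b_k(y),\ \log q^a_k(y),\ \log L_k(y)=O(\eps(1+|y|)).
\end{equation}

To improve on this we need the event that recent measurements are moderate, and the relative weight of a recent change:
\[
G_k\triangleq\{|y_j|\le n\text{ for }\max(1,k-n)\le j<k\},\qquad
r_k\triangleq P(k-n<\nu\le k\mid\F_{k-1})/p_k .
\]
For a multi-index $\beta=(\beta_0,\dots,\beta_n)$, let $\Delta_\beta$ be the value of $\Delta$ at a tuple in which time $-j$ occurs $\beta_j$ times. Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{zy-z^2/2}=\sum_j\mathrm{He}_j(y)z^j/j!$. For $k>n$ put
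\[
\xi_k(y)\triangleq\sum_{|\beta|=d,\ \beta_0\ge1}\frac{\Delta_\beta}{\beta!}\,\mathrm{He}_{\beta_0}(y)\prod_{j=1}^n\mathrm{He}_{\beta_j}(y_{k-j}),
\qquad Q_k\triangleq\frac1\kappa\int\xi_k(y)^2\psi(y)\,dy .
\]
For $k\le n$ put $Q_k=1$. Finally, let $Y_k\triangleq(Q_k-1)1_{G_k}$.

\begin{lemma}\label{lem:L}
\begin{enumerate}[(a)]
\item On $G_k$ we have $p_kr_k\le4n\rho$.
\item For $k>n$ and $|y|\le n$, on $G_k$ we have $L_k(y)-1=\eps^d\xi_k(y)+\Ot(\eps^{d+1}+\eps r_k)$.
\item For $k>n$ we have $Y_k=\Ot(1)$ and $E[Y_k\mid\F_{k-n-1}]=\Ot(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $i=\max(0,k-n-1)$. Given $\F_i$ and the hidden path, the density of $(y_{i+1},\dots,y_{k-1})$ relative to white noise is $\prod_jb_{X_j}(y_j)$. On $G_k$ this lies in $[1/2,2]$ for every path. These measurements therefore raise the probability of a hidden event by a factor of at most $4$. Now use $P(\nu=j\mid\F_i)\le\rho$ for $j>i$.

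(b) For $m\in\{a,b\}$, let $\psi\bar q^m$ be the density of $y_k$ given $y_{k-n},\dots,y_{k-1}$ in the stationary model $m$. The mixture weights of $\bar q^m$ are proportional to
\begin{equation}\label{eq:product}
A_mB_{k-1}\,A_mB_{k-2}\cdots A_mB_{k-n}\,u,\qquad B_j=\mathrm{diag}(b_x(y_j):x\in S_m),
\end{equation}
where $u$ is the stationary law. The weights of $q^b_k$ have the same form, with $m=b$ and another probability vector $u$. Also $q^a_k=(1-r_k)q'+r_kq''$, where $q'$ is conditional on $\nu\le k-n$ and $q''$ on $k-n<\nu\le k$. The weights of $q'$ have the form \eqref{eq:product} with $m=a$, and both $q'$ and $q''$ equal $1+\Ot(\eps)$ for $|y|\le n$.

Choose $j_0$ so that $A_m^{j_0}$ is positive. On $G_k$, every product of $j_0$ consecutive factors $A_mB_j$ has all its entries in $[1/C,C]$. By Birkhoff's theorem \cite{Birkhoff}, such a matrix maps the nonzero nonnegative vectors into a set of bounded diameter in Hilbert's projective metric, and contracts that metric by a factor bounded away from one. (This is the usual route to filter stability \cite{AZ}.) Hence $q^b_k/\bar q^b$ and $q'/\bar q^a$ are $1+O(\theta^n)$, and
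\[
L_k(y)=\bar q^a(y)/\bar q^b(y)+\Ot(\eps^{d+1}+\eps r_k).
\]

Now hold the measurements fixed, with $y_k=y$. Then $\bar q^m(y)=\Phi^m_0(\eps)/\Phi^m_1(\eps)$, where
\[
\Phi^m_i(z)\triangleq E\prod_{j=i}^n\exp\big(zs^m_{-j}y_{k-j}-z^2(s^m_{-j})^2/2\big)
\]
and the expectation is over the signal only. These functions are entire, equal $1$ at $z=0$, and are bounded by $C$ on the complex disc $|z|\le n^{-2}$. By the Hermite expansion, the Taylor coefficients of $\Phi^a_i-\Phi^b_i$ vanish below order $d$, and the coefficients $c_i$ of order $d$ satisfy $c_0-c_1=\xi_k(y)$. Cauchy's estimates give $c_i=\Ot(1)$ and
\[
\Phi^a_i(\eps)/\Phi^b_i(\eps)=1+\eps^dc_i+\Ot(\eps^{d+1}).
\]
Dividing the case $i=0$ by the case $i=1$ proves (b).

(c) $Q_k$ is a polynomial of degree at most $2d$ in $y_{k-n},\dots,y_{k-1}$, and the absolute values of its coefficients sum to $\Ot(1)$. Thus $Y_k=\Ot(1)$.

Let $Q_k^\circ$ be the same polynomial in $w_{k-n},\dots,w_{k-1}$, and let $w^*$ be the largest absolute value of these noises. Both are independent of $\F_{k-n-1}$. Orthogonality of the Hermite polynomials gives
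\[
\kappa E[Q_k^\circ]=\sum_{|\beta|=d,\ \beta_0\ge1}\Delta_\beta^2/\beta!=\kappa+O(\theta^n).
\]
For the second equality, note that the sum in \eqref{eq:kappa} runs once over the translation classes of $d$-tuples. We may instead represent each class by the tuple whose largest time is $0$. Each $\beta$ then arises from $d!/\beta!$ tuples, and \eqref{eq:decay} bounds the tuples that do not fit in the window.

Next, $|Q_k-Q^\circ_k|\le\Ot(\eps)(1+w^*)^{2d}$, which has mean $\Ot(\eps)$. Lastly, $G_k^c\subseteq\{w^*>n-1\}$, an event of probability $O(e^{-n^2/4})$. By the Cauchy--Schwarz inequality, inserting $1_{G_k}$ changes the conditional mean by $\Ot(\eps)$.
\end{proof}

\subsection{Optimal Detection Delay}
The next lemma is the key step. Write $\bar\omega\triangleq\min(1,I/\rho)$, so that $\omega(x)\le\bar\omega x$.

\begin{lemma}\label{lem:identity}
Every bounded stopping time $\tau\ge1$ satisfies
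\[
\big|E[f(\Pi_\tau)]-D(\tau)\big|\le\big(2\rho+\Ot(\eps)\big)D(\tau)+O(1)+\Ot(\bar\omega),
\]
with constants that do not depend on $\tau$.
\end{lemma}
\begin{proof}
Write $D=D(\tau)$ and $\omega_k=\omega(p_k)$. Since $\{k\le\tau\}\in\F_{k-1}$, we have
\begin{equation}\label{eq:sums}
E\sum_{k=1}^\tau p_k=E[(\tau-\nu+1)^+]\in[D,D+1],\qquad E[\tau]\le1/\rho+D .
\end{equation}
We follow $f$ through the two halves of each filter step.

\emph{Prediction.} By the mean value theorem, $f(p_k)-f(\Pi_{k-1})=(1-p_k)g(\phi(\zeta))/(1-\rho)$ for some $\zeta\in(\Pi_{k-1},p_k)$. Also $\phi(p_k)-\phi(\Pi_{k-1})=\rho/(1-p_k)$. By Lemma~\ref{lem:f}(a,b), the increment lies between $(p_k-\omega_k-\rho)/(1-\rho)$ and $(p_k-\omega_k)/(1-\rho)$. Hence
\begin{equation}\label{eq:predict}
|f(p_k)-f(\Pi_{k-1})-(p_k-\omega_k)|\le2\rho .
\end{equation}
Together with \eqref{eq:crude} and Lemma~\ref{lem:f}(c), this gives
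\begin{equation}\label{eq:growth}
f(\Pi_k)\le\big(f(\Pi_{k-1})+2\big)e^{C\eps(1+|y_k|)} .
\end{equation}
In particular, every $f(\Pi_k)$ is integrable.

\emph{Correction.} Define the Taylor remainder
\[
R(x,x')\triangleq f(x)-f(x')-f'(x')(x-x')=\int_{x'}^x(x-u)f''(u)\,du\ge0 .
\]
Given $\F_{k-1}$, the measurement $y_k$ has density $\psi q^b_k(1-p_k+p_kL_k)$, and
\[
\Pi_k-p_k=\frac{p_k(1-p_k)(L_k(y_k)-1)}{1-p_k+p_kL_k(y_k)}
\]
has mean zero. By \eqref{eq:crude} and Lemma~\ref{lem:f}(c), $f''$ equals $f''(p_k)e^{O(\eps(1+|y_k|))}$ between $p_k$ and $\Pi_k$. Thus $U_k\triangleq E[f(\Pi_k)-f(p_k)\mid\F_{k-1}]$ satisfies
\begin{equation}\label{eq:U}
U_k=E[R(\Pi_k,p_k)\mid\F_{k-1}]=\frac{\omega_k}{\kappa\eps^{2d}}\int(L_k(y)-1)^2e^{O(\eps(1+|y|))}\psi(y)\,dy .
\end{equation}
Using \eqref{eq:crude} on the whole integral, and then on its part over $|y|>n$, gives
\begin{equation}\label{eq:tail}
U_k\le C\eps^{2-2d}\omega_k,\qquad E\big[R(\Pi_k,p_k)1_{\{|y_k|>n\}}\mid\F_{k-1}\big]\le\eps p_k .
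\end{equation}

On $G_k$ with $k>n$, substitute Lemma~\ref{lem:L}(b) into \eqref{eq:U} for $|y|\le n$. There $\xi_k=\Ot(1)$, while $\int_{|y|>n}\xi_k^2\psi=\Ot(\eps)$. Since $2\eps^{1-d}r_k\le\eps+\eps^{1-2d}r_k^2$, we obtain
\[
U_k=\omega_kQ_k+\Ot\big(\eps p_k+\eps^{1-2d}\omega_kr_k^2\big)\quad\text{on }G_k .
\]
By \eqref{eq:tail} this also holds for $k\le n$, where $r_k=Q_k=1$. Lemmas~\ref{lem:f}(b) and \ref{lem:L}(a), and $p_k\ge\rho$, show that on $G_k$
\[
\omega_kr_k^2\le I(p_kr_k)^2/\rho\le16n^2I\rho\le16n^2Ip_k .
\]
A recent change therefore contributes only $\Ot(\eps)p_k$, and in all cases
\begin{equation}\label{eq:correct}
U_k=\omega_k+\omega_kY_k+\Ot(\eps)p_k+O(\eps^{-2d})p_k1_{G_k^c}.
\end{equation}

We add \eqref{eq:predict} and \eqref{eq:correct}, sum over $k\le\tau$, and take expectations. The terms $\pm\omega_k$ cancel and $f(\Pi_0)=0$. In view of \eqref{eq:sums}, it remains to bound the sums of the second and fourth terms of \eqref{eq:correct}.

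\emph{The fourth term.} The event $G_k^c$ requires $|w_j|>n-1$ for some $j$ with $k-n\le j<k$. These noises are independent of the event $\{\nu\le k,\ \tau\ge k-n\}$. Hence
\[
E\sum_{k=1}^\tau p_k1_{G_k^c}=\sum_kP(\nu\le k\le\tau,\ G_k^c)
\le Ce^{-n^2/4}\sum_kP(\nu\le k\le\tau+n).
\]
The last sum is at most $D+n+1$. After multiplication by $\eps^{-2d}$ the bound is $O(\eps)(D+1)$.

\emph{The second term.} We use an averaging argument of the kind common in diffusion approximation \cite{Kushner}. Recall that $Y_k=0$ for $k\le n$. Let $k>n$, work on $G_k$, and take $k-n\le j<k$. A correction changes $\log\phi$ by $\Ot(\eps)$ and a prediction increases it, so $p_j\le2p_k$. Lemma~\ref{lem:f}(c) then gives $\omega(\Pi_j)-\omega(p_j)=\Ot(\eps)p_k$. It also gives $|\omega'(x)|\le2\bar\omega/(1-x)$, and so
\[
|\omega(p_{j+1})-\omega(\Pi_j)|\le2\bar\omega|\log(1-\rho)|\le4\bar\omega\rho .
\]
Summing over $j$ shows that $(\omega_k-\omega_{k-n})Y_k=\Ot(\eps p_k+\bar\omega\rho)$. By \eqref{eq:sums} and $\bar\omega\rho\le I$,
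\[
E\sum_{k=1}^\tau\omega_kY_k=E\sum_{k=n+1}^\tau\omega_{k-n}Y_k+\Ot(\eps)(D+1)+\Ot(\bar\omega).
\]
The sum on the right differs from $\sum_{j=1}^\tau\omega_jY_{j+n}$ by at most $n$ terms, each of size $\Ot(\bar\omega)$. Since $1_{\{j\le\tau\}}\omega_j$ is $\F_{j-1}$-measurable, Lemma~\ref{lem:L}(c) and \eqref{eq:sums} give $E\sum_{j=1}^\tau\omega_jY_{j+n}=\Ot(\eps)(D+1)$. This completes the proof.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:delay}
Fix $\bar\alpha\in(0,1)$. Under the assumptions of Section 2 there is a constant $C$, depending only on $A_b$, $A_a$, $\mu$ and $\bar\alpha$, such that for all $\sigma\ge C$, $0<\rho\le1/C$ and $0<\alpha\le\bar\alpha$,
\[
(1-\delta)W(\alpha)\le D^*(\alpha)\le D(\tau_\alpha)\le(1+\delta)W(\alpha),\qquad
\delta\triangleq C\Big(\rho+\frac{(\log\sigma)^C}{\sigma}\Big).
\]
Here $W(\alpha)=f(1-\alpha)$ is given by \eqref{eq:kappa} and \eqref{eq:f}, and $\tau_\alpha$ is the calibrated Shiryaev rule.
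\end{theorem}
\begin{proof}
Constants may now depend on $\bar\alpha$. Write $W=W(\alpha)$, and let $\eta$ denote deterministic nonnegative quantities of size $O(\rho)+\Ot(\eps)$. Taking $C$ large makes these small and ensures $\bar\alpha<1-\rho$. Lemma~\ref{lem:f}(d) gives $1\le C\max(\rho,I)W\le\eta W$ and $\bar\omega=I/\max(\rho,I)\le CIW$. For bounded $\tau$, Lemma~\ref{lem:identity} therefore becomes
\begin{equation}\label{eq:relative}
\big|E[f(\Pi_\tau)]-D(\tau)\big|\le\eta\,(D(\tau)+W).
\end{equation}

For the lower bound, let $P(\tau<\nu)\le\alpha$ and $D(\tau)<\infty$. Jensen's inequality and \eqref{eq:relative}, applied to $\tau\wedge K$, give
\[
f\big(P(\nu\le\tau\wedge K)\big)\le(1+\eta)D(\tau)+\eta W .
\]
As $K\to\infty$ the left side has limit at least $f(1-\alpha)=W$. This proves the lower bound.

For the upper bound, let $\tau=\tau_\alpha$ have threshold $h$, and put $x_0=1-h$. Then $\Pi_k\le x_0\le\Pi_\tau$ for $k<\tau$, and $x_0\le E[\Pi_\tau]=1-\alpha$. By \eqref{eq:finite}, $D(\tau)$ is finite. Convexity gives
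\[
E[f(\Pi_\tau)]=f(x_0)+f'(x_0)(1-\alpha-x_0)+E[R(\Pi_\tau,x_0)]\le W+E[R(\Pi_\tau,x_0)].
\]
If $|y_\tau|\le n$, then \eqref{eq:growth} and $f(x_0)\le W$ give $R(\Pi_\tau,x_0)\le f(\Pi_\tau)-f(x_0)\le\eta W$.

If $|y_\tau|>n$, split the integral defining $R(\Pi_\tau,x_0)$ at $p_\tau$. The part above $p_\tau$ is at most $R(\Pi_\tau,p_\tau)$. The part below $p_\tau$ ranges over a subset of $[\Pi_{\tau-1},p_\tau]$, where the integrand is at most $1/(\rho(1-u))$ by Lemma~\ref{lem:f}(a). That part is thus at most $|\log(1-\rho)|/\rho\le2$. By \eqref{eq:tail} and \eqref{eq:sums}, which holds for unbounded $\tau$ as well,
\[
E\big[R(\Pi_\tau,p_\tau)1_{\{|y_\tau|>n\}}\big]\le E\sum_{k=1}^\tau R(\Pi_k,p_k)1_{\{|y_k|>n\}}\le\eps(D(\tau)+1).
\]
Together these bounds give $E[f(\Pi_\tau)]\le W+\eta(D(\tau)+W)$. Now apply \eqref{eq:relative} to $\tau\wedge K$, use $f(\Pi_{\tau\wedge K})\le f(\Pi_\tau)$, and let $K\to\infty$. We obtain $D(\tau)\le W+\eta(D(\tau)+W)$, which proves the upper bound.
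\end{proof}

\begin{remark}\label{rem:scale}
The product $IW(\alpha)$ depends only on $\alpha$ and $\rho/I$. If these are held fixed as $\sigma\to\infty$, then $D^*(\alpha)$ is asymptotic to an explicit constant times $\sigma^{2d}$. The constant does not involve $A_\nu$, although the transient that $A_\nu$ creates can alter the likelihood ratio at order $\sigma^{-1}$.
\end{remark}

\begin{remark}
If $\rho\alpha\ge\sigma^{-\log\sigma}$, calibration is unnecessary and the upper bound also holds for the threshold $h=\alpha$. Indeed, \eqref{eq:growth} gives $E[f(\Pi_\tau)]\le(W+2)(1+\Ot(\eps)+Ce^{-n^2/4}E[\tau])$, while \eqref{eq:finite} gives $E[\tau]\le e^n$. The proof then ends as before.
\end{remark}

\subsection{The Largest Order of a Change}
We now determine how large $d$ can be. Let $N=N_b+N_a$, $N_0=\min(N_b,N_a)$ and $N_1=\max(N_b,N_a)$.

The bound $d\le N-1$ below adapts the classical dimension argument for the equivalence of HMMs and probabilistic automata \cite{Gilbert,Paz}. That argument bounds the length of a distinguishing word, whereas we need the degree of a distinguishing moment. The role of degree $2N_0$ is familiar from finite mixtures \cite{Lindsay,WY}. The new point is what happens above that degree.

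\begin{lemma}\label{lem:upper}
We always have $d\le N-1$. If $d>2N_0$, then $d\le N-\lceil N/N_0\rceil$.
\end{lemma}
\begin{proof}
We work in $\mathbb{R}^N$, the space of functions on the augmented state set $S_b\cup S_a$. Let $T=\mathrm{diag}(A_b,A_a)^\top$, which is the transpose of the augmented transition matrix of \cite{FJM} at $\rho=0$. Let $\Gamma=\mathrm{diag}(\mu)$ and let $\one$ be the vector of ones. Let $\lambda(v)$ be the stationary mean of $v$ on $S_a$ minus its stationary mean on $S_b$. Then $T\one=\one$, $\lambda(\one)=0$, $\lambda\circ T=\lambda$, and for $t_1\le\dots\le t_j$,
\[
\Delta(t_1,\dots,t_j)=\lambda\big(\Gamma T^{t_2-t_1}\Gamma\cdots T^{t_j-t_{j-1}}\Gamma\one\big).
\]
Let $\V_j$ be spanned by all products of $T$ and $\Gamma$ with at most $j$ factors $\Gamma$, applied to $\one$. Then $\dim\V_0=1$, each $\V_j$ is $T$-invariant, and $\V_j+\Gamma\V_j\subseteq\V_{j+1}$. The functional $\lambda$ vanishes on $\V_{d-1}$ but not on $\V_d$. A $\Gamma$-invariant $\V_j$ would contain $\V_d$, so
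\begin{equation}\label{eq:strict}
\Gamma\V_j\not\subseteq\V_j\qquad(0\le j\le d-1).
\end{equation}
Each of the first $d$ steps therefore raises the dimension, and $d\le N-1$.

Now suppose that $d>2N_0$. Let the smaller model have $l\le N_0$ distinct levels, and let $F$ be the monic polynomial of degree $l$ with these roots. Since $2l<d$, the stationary mean of $F(s_0)^2$ is zero in both models. The stationary laws are positive, so $F(\Gamma)=0$. Also $l\ge2$, since otherwise the two signals would equal the same constant.

We claim that among the first $d-1$ steps, no $l-1$ consecutive steps all raise the dimension by exactly one. Suppose that this happens from $\V_j$ to $\V_{j+l-1}$, where $j+l-1\le d-1$. Choose $v\in\V_j$ with $\Gamma v\notin\V_j$. We show by induction that
\begin{equation}\label{eq:chain}
\V_{j+i}=\V_j+\mathrm{span}(\Gamma v,\dots,\Gamma^iv)\qquad(1\le i\le l-1).
\end{equation}
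The case $i=1$ follows by counting dimensions. If \eqref{eq:chain} holds for $i$, then $\Gamma\V_j\subseteq\V_{j+i}$ gives
\[
\V_{j+i}+\Gamma\V_{j+i}=\V_{j+i}+\mathrm{span}(\Gamma^{i+1}v).
\]
By \eqref{eq:strict} this space is strictly larger than $\V_{j+i}$. For $i<l-1$ it must therefore equal $\V_{j+i+1}$, which completes the induction. For $i=l-1$ we have a contradiction, because $F(\Gamma)=0$ places $\Gamma^lv$ in the span of $v,\dots,\Gamma^{l-1}v$. This proves the claim.

At least $\lfloor(d-1)/(l-1)\rfloor$ steps thus raise the dimension by two or more, and
\[
N\ge\dim\V_d\ge1+d+\Big\lfloor\frac{d-1}{l-1}\Big\rfloor=d+\Big\lceil\frac d{l-1}\Big\rceil\ge\frac{dl}{l-1}.
\]
Hence $d\le N-N/l\le N-N/N_0$, and $d$ is an integer.
\end{proof}

The matching construction spreads a weak parity check over several time steps, in the spirit of the familiar examples of $k$-wise independent variables.

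\begin{lemma}\label{lem:lower}
If $N_0\ge2$, there are models of orders $N_0$ and $N_1$, with positive transition matrices, for which $d=N-\lceil N/N_0\rceil$.
\end{lemma}
\begin{proof}
Let the smaller model be i.i.d.\ and uniform on the levels $0,\dots,N_0-1$. Put $K=\lceil N_1/N_0\rceil$. Let $l_j=N_0$ for $0\le j<K-1$, and let $l_{K-1}=N_1-(K-1)N_0$. Note that $l_0=N_0$ in every case. The larger model has the $N_1$ states $(j,i)$ with $0\le j<K$ and $0\le i<l_j$, and state $(j,i)$ has level $i$.

Let $\varpi$ be the law that picks a level uniformly, and then a state of that level uniformly. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\varpi)$. For each level $i$, choose an orthogonal basis $\{\chi_{j,i}:l_j>i\}$ of the functions supported on the states of that level. We take $\chi_{0,i}$ to be the indicator of those states, and give every basis function squared norm $1/N_0$. Multiplication $\Gamma$ by the level satisfies $\Gamma\chi_{j,i}=i\chi_{j,i}$. The spaces $\mathcal E_j=\mathrm{span}\{\chi_{j,i}:i<l_j\}$ are therefore orthogonal and $\Gamma$-invariant. In $\mathcal E_j$ define
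\[
u_j=\sum_{i<l_j}\chi_{j,i},\qquad z_j=\sum_{i<l_j}(-1)^i\binom{l_j-1}{i}\chi_{j,i}.
\]
Then $u_0=\one$. A finite difference of order $l_j-1$ annihilates exactly the polynomials of lower degree, so
\begin{equation}\label{eq:difference}
\langle z_j,\Gamma^au_j\rangle=0\ \text{ for }0\le a<l_j-1,\qquad\langle z_j,\Gamma^{l_j-1}u_j\rangle\ne0 .
\end{equation}

Set $u_K\triangleq z_0\in\mathcal E_0$ and define
\[
Tv\triangleq\langle\one,v\rangle\one+\gamma\sum_{j=0}^{K-1}\langle z_j,v\rangle u_{j+1}.
\]
All of $z_0,\dots,z_{K-1}$ and $u_1,\dots,u_K$ are orthogonal to $\one$. Hence $T\one=\one$ and $\langle\one,Tv\rangle=\langle\one,v\rangle$. For small $\gamma>0$ the entries of $T$ are positive, so $T^\top$ is a transition matrix with stationary law $\varpi$. We take it for the larger model.

Every joint moment has the form $\langle\one,\Gamma^{a_t}T\cdots T\Gamma^{a_1}T\Gamma^{a_0}\one\rangle$, with $a_i\ge0$ and order $\sum_ia_i$. Expand each $T$ into its $K+1$ rank-one summands. The term without $\gamma$ is the moment of the smaller model. Any other term contains a maximal run of consecutive $\gamma$-summands, with indices $j_1,\dots,j_m$ read from the right. This run contributes a product
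\[
\langle z_{j_1},\Gamma^{a_i}u_0\rangle\,\langle z_{j_2},\Gamma^{a_{i+1}}u_{j_1+1}\rangle\cdots\langle u_0,\Gamma^{a_{i+m}}u_{j_m+1}\rangle .
\]
By orthogonality, the product vanishes unless the indices pass through $0,1,\dots,K-1$ in order, one or more times. By \eqref{eq:difference}, its first $K$ factors then need exponents of at least $l_0-1,\dots,l_{K-1}-1$. Its last factor is $\langle u_0,\Gamma^{a_{i+m}}z_0\rangle$, which needs an exponent of at least $N_0-1$. All moments therefore agree below order
\[
\sum_{j<K}(l_j-1)+N_0-1=N-K-1=N-\lceil N/N_0\rceil .
\]
Now take $t=K$, $a_j=l_j-1$ for $j<K$, and $a_K=N_0-1$. Exactly one term containing $\gamma$ is nonzero, so the moments differ at that order.
\end{proof}

Our second main result follows.

\begin{theorem}\label{thm:order}
Over all models of Section 2 with given orders $N_b$ and $N_a$, the possible values of $d$ are exactly $1,2,\dots,d_{\max}$, where
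\[
d_{\max}=\max\Big\{\min(N-1,\,2N_0),\ N-\Big\lceil\frac N{N_0}\Big\rceil\Big\}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives $d\le d_{\max}$. Exchanging the two models does not alter $d$. Neither does splitting a state into two copies, entered with equal probability and with the same level and outgoing transitions. Splitting preserves irreducibility and aperiodicity, so a value attained for some orders is attained for all larger orders.

Suppose that $N_1\le N_0+1$. Give level $i\in\{0,\dots,N-1\}$ the weight $2^{2-N}\binom{N-1}{i}$. The even levels and the odd levels each carry total weight one, and they define i.i.d.\ signals with $N_1$ and $N_0$ states. By the finite difference identity their moments first differ at order $N-1$. With splitting, this attains $\min(N-1,2N_0)$ for all orders. The other entry of the maximum is zero if $N_0=1$, and is attained by Lemma~\ref{lem:lower} otherwise. Thus $d_{\max}$ is attained.

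Finally, move through the orders $(1,1),(1,2),(2,2),\dots,(N_0,N_0)$, and then raise the second order one at a time to $N_1$. Along this path $d_{\max}$ starts at $1$ and increases by at most one at each step. By splitting, every value from $1$ to $d_{\max}$ occurs.
\end{proof}

\section{Example}
Let $A(m,c)$ be the $m$-state transition matrix that keeps the state with probability $c$ and otherwise redraws it uniformly. The example of \cite{FJM} has $A_b=A(2,0.98)$ and $A_a=A(3,0.85)$. For these orders Theorem~\ref{thm:order} gives $d_{\max}=4$. We compare three changes.

First take the levels of \cite{FJM}, which are $1,1.2$ before the change and $1,1.2,2.5$ after it. The stationary means differ by $7/15$, so $d=1$ and $\kappa=49/225$.

Next keep the matrices, but take the levels $\pm1$ before and $0,\pm\sqrt{3/2}$ after. The means and variances now agree, while the covariances at lag $t$ are $0.98^{|t|}$ and $0.85^{|t|}$. Hence $d=2$ and
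\[
\kappa=\sum_{t\ge1}(0.98^t-0.85^t)^2\approx16.9 .
\]

Finally keep these levels and take $A_a=A(3,0.98)$. The covariances agree, and all odd moments vanish by symmetry. For $t_1\le t_2\le t_3\le t_4$, each signal has fourth moment
\[
0.98^{(t_2-t_1)+(t_4-t_3)}\big(1+0.98^{t_3-t_2}(E[s_0^4]-1)\big),
\]
where $E[s_0^4]$ is $1$ before the change and $3/2$ after it. Thus $\Delta=\frac12\,0.98^{t_4-t_1}$ and $d=4$. There are $12t^2+2$ translation classes of $4$-tuples with span $t\ge1$, so
\[
\kappa=\frac1{96}\Big(1+\sum_{t\ge1}(12t^2+2)\,0.98^{2t}\Big)\approx3790 .
\]

In the regime of Remark~\ref{rem:scale}, doubling $\sigma$ asymptotically multiplies the optimal delay by $4$, $16$ and $256$ in these three cases. No change from two to three states that satisfies our assumptions gives a larger factor.

\section{Discussion}
Theorem~\ref{thm:delay} shows that for strong Gaussian noise and a rare change, the optimal delay depends on the two models, to leading order, only through $d$ and $\kappa$. It also justifies the filter and threshold test of \cite{FJM} in this regime, at ordinary as well as vanishing false alarm probabilities. The justification is approximate and does not assert exact optimality. We have not tracked the constant $C$, which depends in particular on $\kappa$ and on the mixing of the chains.

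Theorem~\ref{thm:order} separates two ways of hiding a change. When the model orders are close, matching the moments of the one-step distribution is the most effective, and memory does not raise the worst exponent. When they are far apart and $N_0\ge2$, it is more effective to match that distribution exactly and place the difference in the dependence between samples. Against a two-state model this first raises the exponent at eight states, where $d=5$ becomes possible. Vector measurements, non-Gaussian noise and the state-dependent change priors suggested in \cite{FJM} are not covered here.

\end{document}
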